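\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bit}{\mathsf{B}}
\newcommand{\Prs}{P_{\mathrm{RS}}}
\newcommand{\Pone}{P_{\mathrm{1RSB}}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Entropy Lower Bounds\\ for Ultrametric Multi-Overlap Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the ultrametric trial functions of the K-SAT and of the
$p$-XOR-SAT ($p$ even) at positive temperature. Suppose that the one-step
replica symmetry breaking bound is not exact. We prove that, along every
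minimizing sequence, the conditional laws of the cavity magnetization
\emph{at a single site} have $\epsilon$-entropy of order $1/\epsilon$,
the largest possible. For the XOR-SAT in zero field we prove only that
their dimension is unbounded. It follows that trial functions driven by
a monotone scalar Markov chain, or by a uniformly Lipschitz one of fixed
dimension, give the free energy if and only if one step does, however
many levels they have. The Ultrametric RaMOSt of De Sanctis can give it
only when the replica symmetric bound is exact.
\end{abstract}

\noindent{\em Key words and phrases:} random satisfiability,
M\'ezard--Parisi formula, multi-overlaps, metric entropy.

\section{Introduction}

Parisi's trial function for the Sherrington--Kirkpatrick model is
computed by a recursion in one real variable. The trial functions of
M\'ezard and Parisi \cite{mp} for diluted models depend instead on an
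arbitrary function of the whole path in a Ruelle cascade. They bound the
free energy \cite{fl,pt}, and their infimum was recently shown to be
exact \cite{oai,pmp}. We ask how much of this freedom is needed.

De Sanctis \cite{ds} carried the variational principle of \cite{ass} over
to the K-SAT and the $p$-XOR-SAT, and proposed a Random Multi-Overlap
Structure (RaMOSt) modelled on Parisi's. Its cavity magnetization is a
sum of one term for each level. For the Bethe lattice spin glass, Parisi
\cite[Sect.~4.2.3]{par} suggested the approximation in which the past
acts through finitely many variables, while Concetti \cite{con} pointed
to the lack of a Markov property as the basic difference from the fully
connected model. We know of no proof that a Markov restriction changes
the infimum, when the number of levels is unbounded and the transition
kernels may depend freely on the site.

Here we determine exactly when it does, for Poisson degrees and positive
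temperature. A one-step trial function uses, at each site, a single
non-trivial law for the magnetization. Theorem~\ref{main} says that, for
the K-SAT, if one step is not enough then some sites must use
$e^{c/\epsilon}$ laws at mutual distance $\epsilon$. Up to the value of
$c$, no more laws exist. Theorems~\ref{markov} and \ref{additive} draw the
consequences for monotone or Lipschitz Markov trial functions and for the
structure of \cite{ds}. Appendix~\ref{xor} treats the $p$-XOR-SAT, where
in zero field we get the same consequences from a weaker entropy bound.
Appendix~\ref{large} gives parameters at which one step is not enough.

The proof has two parts. First, a minimizing sequence is almost invariant
under the cavity recursion, so it contains everything that a finite tree
of clauses can compute from it. Second, trees can turn randomness at late
levels into rare bits, and randomness at early levels into switches for
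those bits. The idea of testing cavity equations on atypical
neighborhoods is taken from Panchenko \cite{p1,pmp}, who uses it to
establish the M\'ezard--Parisi structure.

\section{Model, Notations, Definitions}

Fix $K\geq2$, $\alpha,\beta\in(0,\infty)$ and $h\in\mathbb{R}$. With
independent uniform indices and symmetric signs, let
\[
H=\sum_{\nu=1}^{\mathrm{Po}(\alpha N)}\prod_{j=1}^K
\frac{1+J^j_\nu\sigma_{i^j_\nu}}2\ ,\qquad
P=\lim_{N\to\infty}\frac1N\E\ln\sum_\sigma e^{-\beta H+h\sum_i\sigma_i}\ .
\]
Thus $H$ counts violated clauses, which is the sign corresponding to
formula (1) of \cite{ds}. The Boltzmann factor of a clause is
\begin{equation}\label{psi}
\psi(y_1,\dots,y_K)=1-b\prod_{j=1}^Kf(J^jy_j)\ ,\qquad
b=1-e^{-\beta}\ ,\quad f(y)=\frac{1+y}2\ .
\end{equation}
We fix $L\geq1$ with $b\max_{|y|\leq L}|f(y)|^K<1$, and take $L=1$ if $K$
is odd. The usual choice is $L=1$. We allow $L>1$ because the sums used
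in \cite{ds} can leave $[-1,1]$.

\begin{definition}
A \emph{cascade} $w$ consists of levels $0=m_0<m_1<\dots<m_R<1$, a random
path $(U_0,\dots,U_R)$ with values in standard Borel spaces, and a
measurable function $W$ of the path, with $|W|\leq L$.
\end{definition}

The variable $U_0$ describes the site. Put $U_0$ at the root of the tree
with leaves $\gamma\in\mathbb{N}^R$, and give the children of each vertex
conditionally independent copies of the next variable, given the path so
far. This defines an array $(W_\gamma)$. The same arrays are obtained if
the $U_a$ are required to be independent and uniform. Let $\xi_\gamma$ be
independent normalized Ruelle weights with parameters $m_1,\dots,m_R$.
Using independent copies of the array and of the clause, put
\begin{align*}
\cV(w)&=\E\ln\sum_\gamma\xi_\gamma\sum_{\sigma=\pm1}e^{h\sigma}
\prod_{\nu=1}^{\mathrm{Po}(\alpha K)}
\psi_\nu(\sigma,W^{\nu,2}_\gamma,\dots,W^{\nu,K}_\gamma)\ ,\\
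\phi(w^1,\dots,w^K)&=\E\ln\sum_\gamma\xi_\gamma\,
\psi(W^1_\gamma,\dots,W^K_\gamma)\ ,
\end{align*}
where $w^1,\dots,w^K$ have the same levels. The trial function is
\[
G(w)=\cV(w)-\alpha(K-1)\phi(w,\dots,w)\ .
\]
It is known that
\begin{equation}\label{bound}
G(w)\geq P\quad\text{for all }w\ ,\qquad \inf_wG(w)=P\ .
\end{equation}
For $L=1$ see \cite{fl,pt} and \cite[Theorem 2.1]{pmp}. For even $K$ the
inequality is the Generalized Bound of \cite{ds}. Its proof is unchanged
for $L>1$, since it needs only the convergence of the series for
$\ln\psi$ and the inequality $x^K-Kxy^{K-1}+(K-1)y^K\geq0$ for real $x,y$.

A sequence is \emph{minimizing} if $G(w_n)\to P$. We write $\Prs$ and
$\Pone$ for the infima of $G$ over cascades with $|W|\leq1$ and with
$R=0$ and $R\leq1$ respectively.

For $s\in[0,1]$ let $\F_s=\sigma(U_a:m_a\leq s)$, $\E_s=\E(\,\cdot\,|\F_s)$
and $M_s=\E_sW$. Let $\cX$ be the compact space of laws on $[-L,L]$ with
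the Kantorovich distance, the supremum of $\int g\,d(x-x')$ over
1-Lipschitz $g$. The mean of $x\in\cX$ is $\bar x$.

\begin{definition}
The \emph{surveys} of $w$ are the random elements
$S_{s,t}=\mathrm{Law}(M_t\,|\,\F_s)$ of $\cX$, for $s\leq t$. The number
$\cN(w,\epsilon)$ is the least integer $k$ such that, for all $s\leq t$
and almost every $U_0$, the conditional law of $S_{s,t}$ given $U_0$ is
carried by $k$ closed balls of radius $\epsilon$.
\end{definition}

The balls may depend on $U_0$, so variation from site to site costs
nothing. In particular $\cN(w,\epsilon)\leq1+2L/\epsilon$ whenever
$R\leq1$. Approximating distribution functions by monotone lattice paths
gives, for every $w$ and $\epsilon\le 1$,
\begin{equation}\label{upper}
\ln\cN(w,\epsilon)\leq C(L)/\epsilon\ .
\end{equation}

\section{The Structure of Minimizing Sequences}\label{structure}

Let $X$ be a function of the path, bounded for each $U_0$. Put $X_R=X$ and
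$X_{a-1}=m_a^{-1}\ln\E_{m_{a-1}}e^{m_aX_a}$. The basic property of Ruelle
weights is $\E\ln\sum_\gamma\xi_\gamma e^{X_\gamma}=\E X_0$
\cite[Ch.~2]{book}. To \emph{tilt by} $X$ is to multiply the law of the
path by the density $\rho^X$ given by
\begin{equation}\label{rho}
\ln\rho^X=\sum_{a=1}^Rm_a(X_a-X_{a-1})
=m_RX-\sum_{a<R}(m_{a+1}-m_a)X_a\ .
\end{equation}
This leaves the law of $U_0$ unchanged. The following rules are uniform
in the number of levels.

\begin{lemma}\label{tilt}
\begin{enumerate}
\item[(i)] After tilting by $X$, the recursion started from $Y$ gives
$(X+Y)_a-X_a$. Tilting by $X$ and then by $Y$ is tilting by $X+Y$.
\item[(ii)] Independent paths tilted by a sum of functions of the single
paths remain independent, each tilted by its own function.
\item[(iii)] $|\ln\rho^X|\leq\sup X-\inf X$. If $X\geq0$ then
$\rho^X\leq e^X$.
\item[(iv)] If $|X|,|X'|\leq C$, then $\E|X_a-X_a'|$ and
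$\E|\rho^X-\rho^{X'}|$ are at most $C'\E|X-X'|$, with $C'$ depending only
on $C$.
\item[(v)] If $m>0$ and $m,m_1,\dots,m_R\in[s,t]$, then
$\ln\rho^X=m(X-X_0)$ and $mX_0=\ln\E_0e^{mX}$, both up to an error
$O((t-s)\|X\|_\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tilt multiplies the $a$-th transition by $e^{m_a(X_a-X_{a-1})}$, so
(i) and (ii) follow by backward induction. Parts (iii) and (v) follow
from (\ref{rho}), from $\inf X\leq X_a\leq\sup X$, and from
$\E_0\rho^X=1$. By (i) and (iii) it suffices to prove (iv) for $X'=0$.
Jensen's inequality gives $\E_{m_a}X\leq X_a\leq\ln\E_{m_a}e^X$, hence
$\E|X_a|\leq C'\E|X|$. The absolute values of the coefficients on the
right of (\ref{rho}) add up to at most 2, which gives the claim on $\rho^X$.
\end{proof}

Multiplying $W$ by an independent sign, included in $U_0$, changes neither
$G$ nor $\cN$. We assume that this has been done for all cascades in
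this section.

The \emph{cavity transform} $Tw$ has the same levels as $w$. Take a
Poisson number of clauses, of mean $\alpha K$, independent copies
$W^{\nu,j}$ of $w$, and a symmetric sign in front of $h$, and put
\[
Z_\sigma=e^{\pm h\sigma}\prod_\nu\psi_\nu(\sigma,W^{\nu,2},\dots,W^{\nu,K})\ ,
\qquad Z=Z_++Z_-\ .
\]
The path of $Tw$ consists of the paths of all the copies, with the number
of clauses and all signs included in $U_0$, and is tilted by $\ln Z$. Its
magnetization is $(Z_+-Z_-)/Z\in[-1,1]$. By Lemma~\ref{tilt}(i),(ii),
$T^jw$ is the root magnetization of a Galton--Watson tree of clauses of
depth $j$, with copies of $w$ at depth $j$, tilted by the logarithm of
the partition function of the tree.

We next describe multi-overlaps in a way that does not refer to the
levels. By \cite{bs}, there are consistent laws $\pi_k$ of ultrametric
arrays $\tau=(\tau_{ll'})_{l\neq l'\leq k}$ with the following property.
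For any levels, the genealogy of $k$ leaves sampled from $\xi$ is
distributed as the one in which $l,l'$ share level $a$ exactly when
$m_a\leq\tau_{ll'}$. Here $-\ln\tau_{ll'}$ is the merging time in the
Bolthausen--Sznitman coalescent. Each $\tau_{ll'}$ is uniform on $[0,1]$.
Any set of blocks merges at a positive rate, so $\pi_k$ charges every
neighborhood of every ultrametric array. For paths with genealogy $\tau$, put
\[
q_k(\tau)=\E\,W^1\cdots W^k\ ,\qquad Q_k(\tau)=\E\prod_{l\leq k}f(JW^l)\ .
\]
Expanding the logarithm gives
\begin{equation}\label{phi}
\phi(w^1,\dots,w^K)=-\sum_{k\geq1}\frac{b^k}k\int
\prod_{j=1}^KQ_k(w^j)\,d\pi_k\ .
\end{equation}
Write $w_n\sim w_n'$ if $q_k(w_n)-q_k(w_n')\to0$ in $L^1(\pi_k)$ for all
$k$. The odd $q_k$ vanish, and $2^kQ_k$ is the sum of the multi-overlaps of
the even subsets of replicas. So we may use $Q_k$ in place of $q_k$ in
this definition.

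\begin{lemma}\label{stat}
If $w_n\sim w_n'$ then $G(w_n)-G(w_n')\to0$. If $w_n$ is minimizing, then
$T^jw_n\sim w_n$ for every $j$.
\end{lemma}

\begin{proof}
The series (\ref{phi}) converges uniformly, so $\phi$ respects $\sim$.
In $\cV$, truncate the number of clauses and approximate the logarithm by
a polynomial; the errors are uniform in $w$. Each power becomes, with
replicas, the integral of a fixed polynomial in the kernels $Q_k^{K-1}$
of subsets of replicas. Hence $\cV$ is uniformly continuous in these
kernels, and the first claim follows.

We need this continuity slightly more generally. Let $\cV(w,w';\theta)$
be defined like $\cV$, except that each clause takes all its inputs from
$w'$ with probability $\theta$, and all from $w$ otherwise. The same
argument applies, with kernels $(1-\theta)Q_k(w)^{K-1}+\theta Q_k(w')^{K-1}$.

Now let $w=w_n$ be minimizing, $w'=Tw$, $Q_k=Q_k(w)$ and
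$D_k=Q_k(w')-Q_k$. Let $w_\theta$ be the cascade in which each site is of
type $w'$ with probability $\theta$, and of type $w$ otherwise. One clause
changes the logarithm in $\cV$ by a bounded amount. By the Poisson
differentiation formula, $G(w_\theta)$ and $\cV(w,w';\theta)$ therefore
have uniformly bounded second derivatives in $\theta$. By
Lemma~\ref{tilt}(i), one more clause with inputs $w^2,\dots,w^K$ changes
$\cV(w)$ by $\phi(w',w^2,\dots,w^K)$. Thus, with dots standing for $w$,
\begin{align*}
\frac{d}{d\theta}G(w_\theta)\Big|_{0}
&=\alpha K(K-1)\bigl[\phi(w',w',\dots)-2\phi(w',w,\dots)+\phi(w,w,\dots)\bigr]\\
&=-\alpha K(K-1)\sum_k\frac{b^k}k\int Q_k^{K-2}D_k^2\,d\pi_k\ .
\end{align*}
The integrands are non-negative, since $Q_k\geq0$ when $K$ is odd. By
(\ref{bound}), $G(w_\theta)\geq G(w)-o(1)$, so this derivative tends to
zero. For $K=2$ we conclude that $w'\sim w$.

For $K>2$ we get only $Q_kD_k\to0$ in measure. For fixed $\theta$ this gives
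\[
(Q_k+\theta D_k)^{K-1}
=(1-\theta^{K-1})Q_k^{K-1}+\theta^{K-1}(Q_k+D_k)^{K-1}+o(1)\ .
\]
Put $\Delta=\sum_k\frac{b^k}k\int D_k^K\,d\pi_k$. Then
$\phi(w',\dots,w')-\phi(w',w,\dots,w)=-\Delta+o(1)$, and so
\[
\cV(w_\theta)=\cV(w,w';\theta^{K-1})+o(1)
=\cV(w)-\alpha K\theta^{K-1}\Delta+O(\theta^{2K-2})+o(1)\ .
\]
Using (\ref{phi}) for the other term of $G$, we obtain
\[
G(w_\theta)-G(w)=-\alpha\bigl(K\theta^{K-1}-(K-1)\theta^K\bigr)\Delta
+O(\theta^{2K-2})+o(1)\ .
\]
Letting $n\to\infty$ and then $\theta\to0$ gives $\limsup\Delta\leq0$.
Moreover $D_k^K=|D_k|^K+o(1)$, because for odd $K$ we have $D_k\geq-Q_k$.
Hence $D_k\to0$. In all cases $Tw_n\sim w_n$, so $Tw_n$ is minimizing and
we can iterate.
\end{proof}

Fix a minimizing sequence. By Helly's theorem we may assume that
$\E M_s^2\to q(s)$ for all $s$, with $q$ non-decreasing. Choose
$t_n\uparrow1$ so slowly that $\E M_{t_n}^2\to q(1-)$, and replace $W$ by
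$M_{t_n}$. This does not change $q_k(\tau)$ when all entries of $\tau$ are
below $t_n$, so the sequence is still minimizing. It creates no new
surveys. Now $q(1)=q(1-)$, that is,
\begin{equation}\label{top}
\lim_{t\uparrow1}\limsup_n\E|W-M_t|^2=0\ .
\end{equation}
The same holds for $T^jw_n$. Indeed, on each fixed tree the root
magnetization is a Lipschitz function of the inputs and the tilt has a
bounded density, while the law of the tree does not depend on $n$.

Given $r<s$, continue a path independently many times after time $r$, and
let $S^1,S^2,\dots$ be the resulting copies of $S_{s,1}$.

\begin{lemma}\label{transfer}
After passing to a subsequence, there are countable dense sets
$I',I\subset(0,1)$ with the following property. For $r\in I'$, $s\in I$,
$r<s$, the law of $(S^1,S^2,\dots)$ in $T^jw_n$ converges to a limit
$\Pi_{r,s}$ which is the same for all $j\geq0$.
\end{lemma}

\begin{proof}
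For a bounded sequence $Y_n$, the functions $u\mapsto\E(\E_uY_n)^2$ are
monotone. Along a subsequence, therefore,
\begin{equation}\label{window}
\lim_{\delta\downarrow0}\limsup_n\E|\E_{u+\delta}Y_n-\E_{u-\delta}Y_n|^2=0
\end{equation}
for all but countably many $u$. By diagonalization, choose $I$ so that
(\ref{window}) holds on $I$ for all powers of $W$ in all $T^jw_n$. Then
choose $I'$ so that it holds on $I'$ for all finite products of moments of
$S_{s,1}$, $s\in I$. We may also assume that all the laws in question converge.

Let $F_i(x)=\prod_e\int y^{k_{ie}}x(dy)$ be finitely many such products.
Take replicas $(i,e,l)$ with $l\leq k_{ie}$. Let $\tau^*$ be equal to 1
between replicas with the same $(i,e)$, to $s$ between the other replicas
with the same $i$, and to $r$ otherwise. We claim that
\[
q_k(\tau)\approx\E\prod_i\E_rF_i(S_{s,1})=\E\prod_iF_i(S^i)
\]
uniformly for $\tau$ within $\delta$ of $\tau^*$, with an error that
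vanishes as $n\to\infty$ and then $\delta\to0$.

By (\ref{top}) we can replace each $W^{iel}$ by $W^{ie1}$. The remaining
paths are conditionally independent after time $s+\delta$, so each factor
$W^{k_{ie}}$ can be replaced by its conditional expectation
$\E_{s+\delta}$. By (\ref{window}) we can use $\E_{s-\delta}$ instead. This
depends only on the part of the path common to group $i$, so the product
over $e$ is close to $F_i(S_{s,1})$ on one path of that group. The same
two steps at time $r$ prove the claim.

These neighborhoods of $\tau^*$ have positive measure. By
Lemma~\ref{stat}, the limit of $\E\prod_iF_i(S^i)$ is thus independent of
$j$. The Stone--Weierstrass theorem concludes the proof.
\end{proof}

We call such a pair $(r,s)$ \emph{regular}. A finite tuple of laws is
\emph{available} at $(r,s)$ if it lies in the support of the corresponding
marginal of $\Pi_{r,s}$. Available tuples form a closed set, and their
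entries are laws on $[-1,1]$. The $S^i$ are conditionally independent and
identically distributed, so by Jensen's inequality the entries of an
available tuple can be repeated and reordered at will. Put
\[
m=\inf\{s:q(s)=q(1)\}\ .
\]
For $t>m$ we have $\E|W-M_t|^2\to0$ in every $T^jw_n$, by
Lemma~\ref{transfer}. For $s<m$ the limiting mean variance of $S^1$ is
$q(1)-q(s)>0$, so some non-Dirac law is available.

\begin{lemma}\label{levels}
If $P<\Prs$ then $m>0$. If $P<\Pone$, then a pair of distinct laws is
available at some regular $(r,s)$ with $s<m$.
\end{lemma}

\begin{proof}
We work with $Tw_n$, for which $|W|\leq1$. If $m=0$, then
$q_k(\tau)-\E W^k\to0$ for almost every $\tau$. So $Tw_n$ is equivalent to
a sequence with $R=0$, and $P=\Prs=\Pone$ by Lemma~\ref{stat}.

Suppose that $m>0$ and that there is no such pair. Then
$\E_sW^k-\E_rW^k\to0$ in $L^2$ for all $k$ and all regular $r<s<m$. Let
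$t>m$, or $t=1$ if $m=1$, and let all entries of $\tau$ lie in
$(r,s)\cup(t,1]$. The relation $\tau_{ll'}>t$ divides the replicas into
groups, of sizes $k_e$ say. As in the last proof,
\[
q_k(\tau)=\E\prod_e\E_rW^{k_e}+o(1)\ .
\]
The main term is the multi-overlap of a cascade with $R=1$: its site
variable is the path up to time $r$, and the rest of the path is placed at
level $s$. Let $r\downarrow0$, $s\uparrow m$ and $t\downarrow m$ slowly
with $n$. The measure of the excluded $\tau$ tends to zero, so $Tw_n$ is
equivalent to a sequence with $R=1$, and $P=\Pone$.
\end{proof}

\section{Trees of Clauses and Entropy Bound}\label{entropy}

\begin{theorem}[Entropy Bound]\label{main}
For the K-SAT there is $c=c(K,\beta)>0$ such that, if $P<\Pone$, every
minimizing sequence satisfies
\[
\liminf_{n\to\infty}\ \ln\cN(w_n,\epsilon)\geq\frac c\epsilon
\qquad\text{for all }0<\epsilon\leq c\ .
\]
\end{theorem}

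The order $1/\epsilon$ is optimal by (\ref{upper}). The hypothesis is
necessary, since $\cN=O(1/\epsilon)$ when $R\leq1$.

We keep the sequence of Section~\ref{structure} and fix a regular pair
$(r,s)$. A number $c$ is a \emph{constant} if $\delta_c$ is available.
Consider a finite rooted tree of clauses, with any choice of signs. Mark
some variables other than the root as \emph{ports}; they need not be
leaves. The unmarked variables carry fields $\pm h$. Fixing the spins at
the root and at the ports, and summing over the others, gives a positive
function, which we extend to be affine in each port spin. Substitute
constants at some of the ports. A \emph{gadget} is a strictly positive function
$A(\sigma;y_1,\dots,y_l)$, $\sigma=\pm1$, $|y_i|\leq1$, which is a limit of
positive multiples of functions obtained in this way.

A clause with constants in $K-1$ places acts on its last spin as a field.
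Changing the sign of that literal reverses the field. Let $\cH$ be the
closed subgroup of $\mathbb{R}$ generated by these fields. Any field in
$\cH$ can be added at any variable of a gadget.

A \emph{state} is a cascade with deterministic $U_0$, with $|W|\leq1$, and
with $m_1,\dots,m_R>s$. Its \emph{law} is the law of $W$. Given independent
states $W_1,\dots,W_l$ with the same levels, put
$Z_\sigma=A(\sigma;W_1,\dots,W_l)$. The \emph{output} of $A$ is the law of
$(Z_+-Z_-)/Z$ after tilting by $\ln Z$. By Lemma~\ref{tilt}(iv), it
changes little, uniformly in the levels, under a small change of $A$ or a
small $L^1$ change of the inputs. It is not determined by the laws of the
inputs, which is why the next lemma refers to all states with given laws.

\begin{lemma}\label{gadget}
Let $A$ be a gadget, $V$ a finite set, and $(x_i^v)_{v\in V}$ an available
tuple for each $i\leq l$. Let $\cK\subset\cX^V$ be closed,
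$\cH_0\subset\cH$ finite, and $\delta>0$. Suppose that, for all states
$W_i^v$ with common levels and with laws within $\delta$ of $x_i^v$, there
is $u\in\cH_0$ such that the outputs of $e^{u\sigma}A$, for $v\in V$, form
a tuple in $\cK$. Then $\cK$ contains an available tuple.

If $t>m$ is fixed, it is enough to assume this for states with
$\E|W-M_t|\leq\delta$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. Approximate $A$ by a tree, and each $e^{u\sigma}A$ by
the same tree with more clauses at the root. We can do this so that the
outputs change by at most $\epsilon$, even when the constants are replaced
by states whose laws are close enough to the corresponding Dirac masses.
Let $j$ exceed the depth of all these trees. At a port of depth $d$, graft
an independent copy of the random tree defining $T^{j-d}w_n$. By
Lemma~\ref{tilt}(i),(ii), the grafted tree gives independent copies of the
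cascades $T^{j-d}w_n$, tilted once more by a bounded function $\ln Z$.

Before this last tilt, run each copy up to time $r$, and continue it
independently up to time $s$ for each $v\in V$. The conditional futures
are states. By Lemma~\ref{transfer} and independence, with probability
bounded away from zero all their laws are as close as required. The
condition $\E_s|W-M_t|\leq\delta$ holds with probability tending to one.
Since $\cH_0$ is finite, along a subsequence one fixed $u$ works with
probability bounded away from zero.

By Lemma~\ref{tilt}(iii), the last tilt changes this probability by a
bounded factor. After time $s$ it is exactly the tilt which defines the
output. So the surveys of the grafted tree lie within $\epsilon$ of $\cK$
with probability bounded away from zero.

The shape of the grafted tree, with its signs, has a law on a countable
set which does not depend on $n$. The Galton--Watson law gives positive
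mass to every shape. Hence the same conclusion holds for $T^jw_n$. It
follows that $\Pi_{r,s}$ charges the closed $\epsilon$-neighborhood of
$\cK$. Let $\epsilon\to0$ and use compactness.
\end{proof}

The tree with no clauses shows that $\tanh h$ is a constant. In the K-SAT,
a clause fed with this constant exerts a non-zero field, so
$\cH\neq\{0\}$.

\begin{lemma}\label{star}
If $\cH\neq\{0\}$, then $\cH=\mathbb{R}$, and there is
$\lambda_0=\lambda_0(K,\beta)\in(0,1/4]$ such that every \emph{star}
\[
A=e^{u\sigma}\prod_{i\leq l}\bigl(1+\sigma(a_i+\lambda_iy_i)\bigr)\ ,
\qquad u\in\mathbb{R}\ ,\ |a_i|\leq\lambda_0\ ,\ 0<\lambda_i\leq\lambda_0\ ,
\]
is a gadget.
\end{lemma}

\begin{proof}
By Lemma~\ref{gadget}, $\tanh(h+u)$ is a constant for each $u\in\cH$, so
there are infinitely many constants. Take a clause which exerts a non-zero
field, and vary one of its constants. The field is a bounded injective
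function of that constant. So $\cH$ is not discrete, $\cH=\mathbb{R}$, and
every number in $[-1,1]$ is a constant.

A positive function of two spins is proportional to
$e^{J\sigma\sigma'+u\sigma+u'\sigma'}$, and we can now adjust $u,u'$
freely. A clause with the constant $1/2$ in $K-2$ places has a coupling
$J_0\neq0$. Two such clauses in series, with total field $u$ on the middle
spin, have coupling
\[
J=\tfrac14\ln\bigl(1+\sinh^2(2J_0)/\cosh^2u\bigr)\ ,
\]
which takes all small positive values. This gives each factor of the
star, and we join the factors at the root.
\end{proof}

Let $\bit_\theta=\theta\delta_1+(1-\theta)\delta_{-1}$.

\begin{lemma}\label{bits}
Let $\cH\neq\{0\}$ and $s<m$. Then $\bit_\theta$ is available for every
$\theta\in[0,1]$. If moreover some available pair has different means,
then every pair $(\bit_\theta,\bit_0)$ is available.
\end{lemma}

\begin{proof}
Let $x$ be available and not a Dirac mass. Take the star with $k$ inputs,
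$a_i=0$ and $\lambda_i=\lambda_0$, and states with laws near $x$. With
$u_i=\artanh(\lambda_0W_i)$ and $Y=u+\sum_iu_i$, the magnetization is
$W=\tanh Y$, and
\[
Z=2\cosh Y\prod_i(1-\lambda_0^2W_i^2)^{1/2}\ .
\]
Tilt first by the logarithm of the product, and call the resulting
expectation $\E'$. By Lemma~\ref{tilt}(ii),(iii), the $u_i$ remain
independent, with $|u_i|\leq1$ and with variances bounded below in terms
of $x$ and $\lambda_0$. By the Berry--Esseen theorem, $Y$ falls in any
unit interval with probability $O(k^{-1/2})$. The remaining tilt, by
$\ln\cosh Y\geq0$, has density at most $\cosh Y$. Hence the output satisfies
\begin{equation}\label{frozen}
\E(1-W^2)\leq\E'\frac1{\cosh Y}\leq\frac C{\sqrt k}
\qquad\text{for every }u\ .
\end{equation}
Its mean is a Lipschitz function of $u$ with an absolute constant, by
Lemma~\ref{tilt}(i),(iii). It is at most $-\tanh k$ at $u=-2k$, and at
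least $\tanh k$ at $u=2k$. So, for some $u$ in a fixed fine grid
$\cH_0\subset[-2k,2k]$, the output is within $O(k^{-1/2})$ of
$\bit_\theta$. Apply Lemma~\ref{gadget} and let $k\to\infty$.

Now let $(y,y')$ be available with $\bar y>\bar y'$. Feed it to each input
of the star with $k$ inputs, $u=0$, $a_i=-\bar y/k$ and $\lambda_i=1/k$.
Here $|\ln Z|$ is bounded independently of $k$, so the law of large
numbers survives the tilt. Thus $(\delta_0,\delta_{-c})$ is available,
with $c=\tanh(\bar y-\bar y')>0$.

Finally, add to the first star $k'$ inputs of the same form, fed with
$(\delta_0,\delta_{-c})$, where $k'\artanh(\lambda_0c)\geq4k$. Feed the
old inputs with $(x,x)$. The first output is as before. For the second,
$Y\leq-k$ for every $u\in\cH_0$. By continuity of the outputs,
Lemma~\ref{gadget} applies, and $k\to\infty$ gives $(\bit_\theta,\bit_0)$.
\end{proof}

\begin{lemma}\label{packing}
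Let $\cH\neq\{0\}$ and $s<m$, and let some available pair have different
means. Then for every $k$ there is an available tuple of at least
$e^{k/8}$ laws with mutual distances at least $\lambda_0/(1000k)$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a greedy choice, there is a family $V$ of at
least $e^{k/8}$ subsets of $\{1,\dots,k\}$ whose pairwise symmetric
differences have size at least $k/4$. Put $\eta=1/50$ and
$c_i=\lambda_0i/k$. Use the star with $u=0$ and $a_i=\lambda_i=c_i/2$. Take
$x_i^v=\bit_{\eta/k}$ for $i\in v$, and $x_i^v=\bit_0$ otherwise. These
tuples are available by Lemma~\ref{bits}.

Consider states with laws within $\delta$ of these. Replace $W_i$ by its
sign for $i\in v$, and by $-1$ otherwise. Below we omit errors which vanish
as $\delta\to0$ with $k$ fixed. With $B_i=(1+W_i)/2\in\{0,1\}$,
\[
\frac Z2=\frac12\prod_i(1+c_iB_i)+\frac12\prod_i(1-c_iB_i)\geq1\ ,
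\qquad \E\frac Z2\leq\cosh\eta\leq1+\eta^2\ .
\]
By Lemma~\ref{tilt}(iii) the density is at most $Z/2$. So the tilt changes
any probability by at most $\eta^2$.

Before the tilt, two or more $B_i$ equal 1 with probability at most
$\eta^2/2$. For $i\in v$, only $B_i$ equals 1 with probability at least
$\eta(1-\eta)/k$, and then the magnetization is $c_i$. If all $B_i$ vanish,
the magnetization is 0.

Let $y^v$ denote the outputs. For $v\neq v'$ we may assume that
$|v\setminus v'|\geq k/8$. Let $g$ be the distance to
$\{0\}\cup\{c_i:i\in v'\}$, truncated at $\lambda_0/k$. Then
\[
\int g\,d(y^v-y^{v'})\geq\frac{\lambda_0}k
\Bigl(\frac{\eta(1-\eta)}8-\eta^2-\frac32\eta^2\Bigr)
=0.00145\,\frac{\lambda_0}k\ .
\]
For small $\delta$, Lemma~\ref{gadget} applies to the closed set of tuples
with mutual distances at least $\lambda_0/(1000k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma~\ref{levels}, $m>0$. At a regular pair,
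$\E(\bar S^1-\bar S^2)^2\to2(q(s)-q(r))$. So a pair with different means
is available exactly when $q(r)<q(s)$. We claim that this happens for some
$s<m$.

Suppose not. Then $q$ is constant on $(0,m)$, and $m<1$ because
$q(1-)=q(1)$. By Lemma~\ref{levels}, there are $k$ and a regular pair
$r<s<m$ with $\lim_n\E(\E_sW^k-\E_rW^k)^2>0$. This quantity increases with
$s$. Hence, along a sequence $s\uparrow m$ in $I$, there are pairs
$(x_s,x_s')$, available at $(r,s)$, which converge to a pair $(x,x')$ with
$x\neq x'$. Put
\[
F_u(x)=\frac1m\frac{\partial}{\partial u}
\ln\int(\cosh u+\lambda_0y\sinh u)^m\,x(dy)\ .
\]
Since $0<m<1$, no coefficient $\binom mj$ vanishes. So the function
$u\mapsto F_u(x)$ determines all moments of $x$, and we can fix $u$ with
$F_u(x)\neq F_u(x')$.

Let $t>m$, and feed the star $e^{u\sigma}(1+\lambda_0\sigma y)$ with a
state that has law within $\delta$ of $x_s$ and $\E|W-M_t|\leq\delta$.
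By Lemma~\ref{tilt}(iv) we may replace $W$ by $M_t$, and then only the
levels in $(s,t]$ matter. By Lemma~\ref{tilt}(v), the output has mean
$F_u(x_s)+O(t-s+\delta)$. The same holds for $x_s'$. For $s,t$ near $m$ and
$\delta$ small, Lemma~\ref{gadget} gives an available pair with different
means. This contradiction proves the claim.

Apply Lemma~\ref{packing} with $k=\lfloor\lambda_0/(3000\epsilon)\rfloor$.
For all large $n$, with positive probability, at least $e^{k/8}$ surveys
of $w_n$ which share the same $U_0$ are more than $2\epsilon$ apart. So
$\cN(w_n,\epsilon)\geq e^{k/8}$. Every subsequence of the original sequence
has a further subsequence to which this argument applies. The theorem
follows with $c=\lambda_0/48000$.
\end{proof}

\section{Markov Trial Functions and Ultrametric RaMOSt}

A class of cascades is \emph{exact} if the infimum of $G$ over it is $P$.
In the classes below, the number and the position of the levels are free,
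and so is the dependence on the site variable $U_0$.

\begin{definition}
Let $d,\Lambda\geq1$. A cascade is
\begin{itemize}
\item \emph{$(d,\Lambda)$-Markov} if there are $\F_s$-measurable
$Y_s\in[-1,1]^d$ such that, given $U_0$, each $S_{s,t}$ is a
$\Lambda$-Lipschitz function of $Y_s$;
\item \emph{monotone Markov} if, given $U_0$, the variables
$U_1,\dots,U_R$ form a real Markov chain with stochastically increasing
kernels, and $W$ is a non-decreasing function of $U_R$;
\item \emph{additive} if
$W_\gamma=\omega_0+\omega_1\bar J_{\gamma_1}+\dots+
\omega_R\bar J_{\gamma_1\cdots\gamma_R}$, where the $\bar J$ are
independent symmetric signs and the $\omega_a$ are functions of $U_0$.
\end{itemize}
\end{definition}

The monotone class requires no regularity. It contains every bounded
increasing function of a sum of independent increments (with values in
$[-L,L]$), as in Parisi's solution of the Sherrington--Kirkpatrick model.
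The magnetizations of \cite[Sect.~5]{ds} are additive, with $\omega_0=0$
and particular laws for the other $\omega_a$.

\begin{theorem}[Markov Trial Functions]\label{markov}
For the K-SAT, the monotone Markov class is exact if and only if
$P=\Pone$. The same holds for the $(d,\Lambda)$-Markov class, for every
fixed $d$ and $\Lambda$.
\end{theorem}

\begin{proof}
A cascade with $R\leq1$ and $|W|\leq1$ can be written in either form, with
$Y_s=M_s$ or $U_1=W$. This proves one direction. For the other, by
Theorem~\ref{main} it suffices to bound $\cN(w,\epsilon)$ by a fixed
polynomial in $1/\epsilon$. In the $(d,\Lambda)$-Markov class,
$\cN\leq C_d(1+\Lambda/\epsilon)^d$. In the monotone class, given $U_0$,
$M_t$ is a non-decreasing function of the current position of the chain.
So the values of $S_{s,t}$ are totally ordered by stochastic domination.
The distance between two ordered laws is the difference of their means,
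and hence $\cN\leq1+2L/\epsilon$.
\end{proof}

\begin{theorem}[Ultrametric RaMOSt]\label{additive}
For the K-SAT, the additive class is exact if and only if $P=\Prs$.
\end{theorem}

\begin{proof}
Cascades with $R=0$ are additive. Conversely, suppose that $P<\Prs$ and
that an additive sequence is minimizing. Each of its surveys is symmetric
about its mean. This is a closed condition, so it holds for every
available law. But $\bit_{1/4}$ is available by Lemmas~\ref{levels} and
\ref{bits}.
\end{proof}

\section{Conclusions}

For the K-SAT at positive temperature there are only two possibilities.
Either one step gives the free energy, and $O(1/\epsilon)$ surveys per
site suffice at resolution $\epsilon$, or every minimizing sequence needs
$e^{\Theta(1/\epsilon)}$ of them. Adding levels to a monotone or uniformly
Lipschitz Markov ansatz may improve its bound, but never makes it exact
where one step is not.

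The proof uses rare neighborhoods of the Poisson tree. It gives no useful
estimate of the gap, and it does not apply to regular graphs. For the
XOR-SAT in zero field we do not know whether the entropy is always of
order $1/\epsilon$ when $P<\Pone$.

\appendix

\section{The $p$-XOR-SAT}\label{xor}

Let $p$ be even and
$H=-\sum_\nu J_\nu\sigma_{i^1_\nu}\cdots\sigma_{i^p_\nu}$, with symmetric
$J_\nu=\pm1$. After subtracting $\alpha\ln\cosh\beta$ from the pressure,
the clause has the form (\ref{psi}) with $K=p$, $b=\tanh\beta$ and
$f(y)=y$. The same references give (\ref{bound}). Now $Q_k=q_k$, and
Lemmas~\ref{tilt}--\ref{packing} hold with the same proofs. The only
difference is that $\cH\neq\{0\}$ holds exactly when there is a non-zero
constant.

\begin{theorem}\label{xorthm}
For the $p$-XOR-SAT with $p$ even, Theorem~\ref{main} holds if $h\neq0$.
If $h=0$ and $P<\Pone$, every minimizing sequence satisfies
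\begin{equation}\label{poly}
\sup_{n}\ \sup_{0<\epsilon<1}\ \epsilon^d\,\cN(w_n,\epsilon)=\infty
\qquad\text{for every }d\ .
\end{equation}
Theorems~\ref{markov} and \ref{additive} hold for every $h$.
\end{theorem}

\begin{proof}
If $h\neq0$, the constant $\tanh h$ is non-zero and nothing changes. Let
$h=0$. A clause with inputs $W_1,\dots,W_{p-1}$ contributes a factor
$1+\sigma z$, with \emph{message} $z=\pm b\prod_iW_i$. A chain of $j$
clauses, joined at variables of degree two, sends $\pm b^j$ times the
product of its $j(p-2)+1$ inputs.

\emph{Step 1: the additive class.} Let $s<m$, and let $x$ be available and
not a Dirac mass. Feed $x$ to a root with $k$ clauses of each sign. The
proof of (\ref{frozen}) applies, with the messages in place of
$\lambda_0W_i$. Moreover, the fields almost cancel when all inputs are near
one point of the support of $x$. So the output gives mass at least $c_k>0$
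to $[-\frac12,\frac12]$. By Lemma~\ref{gadget}, some available law has
second moment at least $0.9$ and charges $[-\frac12,\frac12]$.

Surveys of additive cascades are laws of
$\omega_0+\sum_{a\geq1}\omega_a\bar J_a$ with $\sum_{a\geq0}|\omega_a|\leq L$.
So are their limits, with infinite sums allowed: in decreasing order
$|\omega_a|\leq L/a$, which gives compactness in $\ell^2$. If such a law
is carried by $[-1,1]$, then $\sum_{a\geq0}|\omega_a|\leq1$, and so
\[
|W|\geq2\max_{a\geq0}|\omega_a|-1\geq2\,\E W^2-1\quad\text{a.s.}
\]
The law just found violates this inequality. With Lemma~\ref{levels}, this
proves Theorem~\ref{additive}.

Letting $k\to\infty$ also shows, for any minimizing sequence and $s<m$, that
some $\bit_\theta$ is available. We may take $0<\theta<1$: otherwise $\pm1$
is a constant, and Lemma~\ref{bits} applies.

\emph{Step 2: different absolute values.} Let $P<\Pone$, and take $r$ from
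Lemma~\ref{levels}. We claim that, for some $s\in I\cap(r,m)$, there is an
available pair whose laws of $|W|$ differ.

Suppose not. Call a bounded sequence of random variables \emph{settled} if
its $L^1$ distance from the $\F_r$-measurable variables tends to zero. This
property is preserved by bounded tilts. For Lipschitz $g$ and all
$s\in I\cap(r,m)$, $\E_sg(|W|)$ is settled in every $T^jw_n$.

Write $[X]_s=X_a$, where $a$ is the last index with $m_a\leq s$. Then
$[g(|W|)]_s$ is settled too. Indeed, by Lemma~\ref{tilt}(iv),(v), the
$L^1$ distance between $[g(|W|)]_{s'}$ and $m^{-1}\ln\E_{s'}e^{mg(|W|)}$
vanishes as $n\to\infty$ and then $s'\uparrow m$. The latter is settled,
and Lemma~\ref{tilt}(iv) carries the approximation from $s'$ back to $s$.

In $T^2w_n$, condition on the root having two clauses, with messages $z$
and $\pm z'$. Here $z,z'$ are independent copies of $b\prod_{i<p}W_i$, with
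inputs from $Tw_n$. The tilt is by $\ln(1\pm zz')$, $|W|$ is bounded away
from 1, and
\[
\tfrac12\ln(1-W^2)+\ln(1\pm zz')=\tfrac12\ln(1-z^2)+\tfrac12\ln(1-z'^2)\ .
\]
Apply Lemma~\ref{tilt}(i) for both signs and subtract. Under the product
law, the following variable is settled:
\[
\tfrac12[\ln(1+zz')]_s-\tfrac12[\ln(1-zz')]_s
=\sum_{k\text{ odd}}\frac1k\int\chi_k\chi_k'\,d\pi_k=:(\chi,\chi')\ .
\]
Here $\chi_k,\chi'_k$ are the multi-overlaps of $z,z'$ conditionally on
$\F_s$, and the last expression is a Hilbert space inner product.

Centering in each of the two independent factors is an orthogonal
projection which annihilates $\F_r$-measurable variables. Hence
$\E(\chi-\E_r\chi,\chi'-\E_r\chi')^2\to0$. This is the squared
Hilbert--Schmidt norm of the covariance of $\chi-\E_r\chi$. So $(\chi,e)$
is settled for every fixed vector $e$. In particular, the average of
$\chi_k$ over the arrays with all entries above $t$ is settled. Letting
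$t\uparrow1$ and using (\ref{top}), we find that $\E_sz^k$ is settled for
odd $k$.

Now $\E(\E_uz^k)^2=b^{2k}\bigl(\E(\E_uW_1^k)^2\bigr)^{p-1}$ for $u=r,s$.
So $\E_sW_1^k$ is settled for odd $k$, and for even $k$ it is settled by
assumption. Thus no pair of distinct laws is available at any
$s\in I\cap(r,m)$. This contradicts the choice of $r$.

\emph{Step 3: counting.} Let $(x,x')$ be the pair from Step 2. For
$p\geq4$ let $x_*,x'_*$ be the symmetrizations of $x,x'$, and for $p=2$ let
them be $x,x'$. They are distinct.

Suppose first that their means differ, so that $p=2$. One of the means is
non-zero. Feed that law to $\lfloor b^{-j}\rfloor$ chains of length $j$.
As $j\to\infty$, the law of large numbers gives a non-zero constant, as in
Lemma~\ref{bits}. Then Lemma~\ref{packing} gives (\ref{poly}).

Otherwise $x_*$ and $x_*'$ are not translates of each other. The difference
of their log-Laplace transforms is real analytic, of at most linear growth,
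and not linear. So it is not a polynomial, and infinitely many cumulants
differ. Fix $D$, and choose orders $n_1<\dots<n_D$ with differences
$\Delta_i\neq0$. Put $e_j=(\Delta_ib^{jn_i})_{i\leq D}=\Theta^je_0$, where
$\Theta$ is a diagonal contraction. By Vandermonde's determinant,
$e_0,\dots,e_{D-1}$ is a basis.

Let $\mathcal{C}=\{\sum_{j<D}t_je_j:|t_j|\leq1\}$, and choose an integer
$k$ with $\mathcal{C}\subset k\Theta^D\mathcal{C}$. Every point of
$k\mathcal{C}$ is an integer combination of the basis, with coefficients
in $[-k,k]$, plus a point of $\Theta^Dk\mathcal{C}$. By iteration, it is a
limit of finite sums $\sum_jk_je_j$ with integers $|k_j|\leq k$.

For such digits $(k_j)_{j<l}$, let $Y=\sum_{j<l}b^jY_j$, where $Y_j$ is the
sum of $k+k_j$ variables of law $x_*$ and $k-k_j$ of law $x'_*$, all
independent. The chosen cumulants of $Y$ equal $\sum_jk_je_j$ plus a vector
which does not depend on the digits. Since $|Y|\leq2k/(1-b)$, they are
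Lipschitz functions of the law of $Y$. So, for small $\eta$ and large $l$,
there are at least $c_D\eta^{-D}$ choices of digits whose laws are $\eta$
apart.

We realize these laws on a small scale. Join at the root $2k$ chains of
length $j_0+j$, for each $j<l$. Feed one input of each chain with $x$ or
$x'$, according to the digits. Feed the other inputs with the law
$\bit_\theta$ from Step 1, and put $\kappa=|2\theta-1|<1$ and
$\lambda=b^{j_0}$. If $p\geq4$, the product of the bits in a chain is a
sign with bias at most $\kappa^{j_0}$. The messages satisfy
$\sum_i|z_i|\leq C_D\lambda$. So $Z$ is constant up to a factor
$1+O(\lambda^2)$, and the magnetization is $\sum_iz_i+O(\lambda^3)$. After
division by $\lambda$, the output is therefore within
$C_D(\lambda+\kappa^{j_0})$ of the law of $Y$.

Take the least $j_0$ with $\max(b,\kappa)^{j_0}\leq\eta^2$. Then
$\lambda\geq\eta^a$, where $a$ depends on $b$ and $\kappa$ but not on $D$.
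For small $\eta$, Lemma~\ref{gadget} gives an available tuple of at least
$c_D\eta^{-D}$ laws which are $\eta^{a+1}/2$ apart. Since $D$ is arbitrary,
(\ref{poly}) follows. This is all that the proof of Theorem~\ref{markov} needs.
\end{proof}

\section{Large Connectivity}\label{large}

We check that the hypothesis $P<\Pone$ can hold. The argument combines the
usual Gaussian limit (see \cite{pk} for the K-SAT) with the de
Almeida--Thouless condition.

\begin{proposition}
Let $h=0$. In both models, for every sufficiently large $\beta_0$, we have
$P<\Pone$ at $\beta=\beta_0/\sqrt\alpha$ for all large $\alpha$.
\end{proposition}

\begin{proof}
Put $\Gamma(u)=B^2((1+u)^K-1)$, $B=2^{-K}\beta_0$ and
$\Gamma_0=\Gamma'-\Gamma'(0)$ for the K-SAT. Put $\Gamma(u)=B^2u^p$,
$B=\beta_0$ and $\Gamma_0=0$ for the XOR-SAT. For a law $\mu$ on $[0,1]$ let
\[
\mathrm{Par}(\mu)=\ln2+\E\Phi(0,Y_0)
-\frac12\int_0^1\mu[0,u]\,u\,\Gamma''(u)\,du\ ,
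\]
where $\Phi_u=-\frac12\Gamma''(\Phi_{xx}+\mu[0,u]\Phi_x^2)$,
$\Phi(1,x)=\ln\cosh x$, and $Y_0$ is a centered Gaussian of variance
$\Gamma'(0)$. Let $\mu_w$ be the law of $\E M_s^2$ for uniform $s$, and
$\bar\psi=\E\psi$. Uniformly over cascades with $|W|\leq1$,
\begin{equation}\label{gauss}
G(w)=\alpha\ln\bar\psi-\tfrac12\Gamma(1)+\mathrm{Par}(\mu_w)+o(1)
\qquad(\alpha\to\infty)\ .
\end{equation}

To see this, note that $\sum_\nu\ln(\psi_\nu/\bar\psi)$ has uniformly
bounded exponential moments of each real order. So the average over
$\gamma$ in $\cV$ can be replaced by an average over $k$ sampled leaves,
with error $O(k^{-1/2})$. For fixed $k$ the central limit theorem applies
uniformly. At overlap $u$ it gives the covariance
$\sigma\sigma'\Gamma'(u)+\Gamma_0(u)$, and the mean is minus half the
variance. The part $\Gamma_0$ contributes $-\frac12\int\Gamma_0\,d\mu_w$.
A second order expansion of the normalized clause term in $G$ gives
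$\frac{K-1}2\int\Gamma\,d\mu_w$. Since
$(K-1)\Gamma-\Gamma_0=u\Gamma'-\Gamma$, the cascade representation of the
Parisi functional \cite{book} yields (\ref{gauss}).

Every $\mu$ with finitely many atoms $u_0<\dots<u_R$ is of the form
$\mu_w$. Indeed, with probability $u_a-u_{a-1}$ (where $u_{-1}=0$) let the
site carry a sign drawn at level $a$, and otherwise let $W=0$. If $R\leq1$,
then $\mu_w$ has at most two atoms. By continuity and compactness, it
remains to show that no such measure minimizes $\mathrm{Par}$ for large
$B$. For the XOR-SAT this is \cite[Theorem 2]{acz}, by which the number of
points in the support of the minimizer diverges at low temperature.

For the K-SAT the initial field is random, and we argue directly. Let
$dY=\Gamma''\mu[0,u]\Phi_x\,du+\sqrt{\Gamma''}\,d\mathcal{B}$, with
$\mathcal{B}$ a Brownian motion. By \cite[Theorem 2]{chen}, averaged over
$Y_0$, the derivative of $\mathrm{Par}$ from $\mu$ towards $\mu'$ is
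$\frac12\int F\,d(\mu'-\mu)$, where
\[
F(u)=\int_u^1\Gamma''(t)\bigl(\E\Phi_x(t,Y_t)^2-t\bigr)dt\ .
\]
So the atoms of a minimizer minimize $F$. They are interior, since
$F'(0)<0<F'(1)$. By \cite[Lemma 1]{chen},
$\frac d{du}\E\Phi_x^2=\Gamma''\E\Phi_{xx}^2$. Hence, at each atom $u$,
\begin{equation}\label{at}
\Gamma''(u)\,\E\,\Phi_{xx}(u,Y_u)^2\leq1\ .
\end{equation}
Both $\Gamma'$ and $\Gamma''$ are of order $B^2$ on all of $[0,1]$. Below,
$c$ and $C$ depend only on $K$.

Suppose that $\theta\delta_{u_0}+(1-\theta)\delta_{u_1}$ is a minimizer,
where $u_0\leq u_1$. If it has one atom we take $\theta=0$ and $u_0=u_1$.
At $u_0$, the Cole--Hopf formula gives
$\Phi_{xx}\geq\theta(1-\Phi_x^2)$, so $\Phi_x\geq\tanh(\theta x)$ for
$x\geq0$. If $\theta B\geq1$, the Cauchy--Schwarz inequality gives
$\int_0^{1/\theta}\Phi_{xx}^2\,dx\geq\theta\tanh^21$, and the Gaussian
$Y_{u_0}$ has density at least $c/B$ on this interval. So (\ref{at}) forces
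$\theta B\leq C$.

Let $z_0,z_1$ be independent centered Gaussians with variances
$\Gamma'(u_0)$ and $\Gamma'(u_1)-\Gamma'(u_0)$. The law of
$(Y_{u_0},Y_{u_1})$ has density
$\cosh^\theta(z_0+z_1)/\E_{z_1}\cosh^\theta(z_0+z_1)$ with respect to that
of $(z_0,z_0+z_1)$. Since $\theta B\leq C$, this density is at least $c$
for $|z_0|\leq B$. Thus $|Y_{u_1}|\leq1$ with probability at least $c/B$.
But $\Phi_{xx}(u_1,x)=\cosh^{-2}x$, so the left side of (\ref{at}) at $u_1$
is at least $cB$. This is impossible for large $B$.
\end{proof}

\end{document}
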